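# Order-Optimal Remote Estimation of Lipschitz Functions on Every Finite Metric Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** In remote estimation, an encoder that knows a target distribution helps a decoder estimate the mean of a function that only the decoder knows. Egger et al. proposed hierarchical sampling for this task and left open what it can gain for smooth functions and with more levels. We answer this question up to universal constants, for finite alphabets and worst-case root-mean-square error. For a given hierarchy with a divergence budget of at least two bits per level, we bound the error by an explicit sum over the levels. If the blocks have small prior mass, no protocol does better, even with unlimited interaction. We then let the hierarchy be chosen. For arbitrary targets and Lipschitz functions on any finite metric space, we determine the optimal trade-off up to constant factors in the error and in the number of bits. It is given by Talagrand's majorizing-measure functional, truncated at both ends, plus a covering term. One message without shared randomness attains it, so in this setting a single broadcast serves any number of decoders.

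## I. Introduction

Suppose that the owner of a generative model wants remote users to estimate statistics of the model, without knowing which statistics they need. If the parties share samples from a prior, the owner can select one that follows the model and send its index, at a cost close to the divergence between model and prior [2], [3]. The statistics of interest are often smooth, so that a coarse description of a sample already fixes most of the function value. This paper determines how much communication such smoothness can save.

Egger, Bitar, Wachter-Zeh, Weinberger and Gündüz [1] split the selection into two stages: first a block of the alphabet, then a point of that block. They broadcast the first stage when the decoders' priors have Gács–Körner common information. They also observe that the second stage is unnecessary for functions that are constant on blocks [1, Cor. 2]. They suggest that gains persist for functions that are only smooth on blocks, and they leave hierarchies with more levels open. Their paper contains no converse.

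Using many coarse samples and few fine ones is the idea of multilevel Monte Carlo, due to Heinrich [4] and Giles [5]. Lower bounds for integrating Lipschitz functions [6], [7] concern a known distribution and charge for function evaluations. They do not apply here, because our decoder knows the whole function.

The closest communication results are the following. Andoni, Błasiok and Filtser [8] study inner products between dual normed spaces. For bounded functions on $M$ points and accuracy $\varepsilon$, they give bounds of $O(\varepsilon^{-2}\log M)$ and $\Omega(\min\{M,\varepsilon^{-2}\})$ bits, the latter from Gap-Hamming [9]. Gopalan et al. [10] estimate the mean of a known kernel under two distributions. They treat several smooth kernels on the unit square, and they show that interaction can save a factor of about $1/\varepsilon$ for some kernels. Sawettamalya and Yu [11] prove gap-majority lemmas, which address averages of equally weighted copies of one problem. We claim no novelty for that single-scale case. A smooth function varies at many scales, however, and a bound for one scale yields only the largest term of a sum. We are not aware of an earlier converse that gives the whole sum, or of a characterization for all metric spaces.

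Section III shows that, for a given hierarchy and a prior with small blocks, the errors of the levels add up and multilevel sampling is order-optimal. Section IV contains the main result, the order-optimal trade-off for arbitrary targets on every finite metric space. Section V carries both results over to many decoders. The converses build on the interactive data-processing method of [12], [13] and on the ultrametric skeletons of Mendel and Naor [14]. The main proofs are in the appendices.

## II. Preliminaries and System Model

**Notation.** Logarithms and divergences are in bits unless stated otherwise. We write $\log^+t=\max\{\log t,0\}$, $[m]=\{1,\dots,m\}$ and $Qf=\sum_xQ(x)f(x)$. The symbol $\asymp$ means equality up to constant factors. For $n\ge1$ and $t\in[0,\infty]$, let
$$\phi_n(t)=\sqrt{\min\{t,n\}}.$$
This function is nondecreasing and subadditive. Moreover, $\phi_n(at)\le\sqrt a\,\phi_n(t)$ for $a\ge1$, and $\phi_k\ge\sqrt{k/n}\,\phi_n$ for $k\le n$.

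The alphabet $\mathcal X$ is finite. The encoder holds a target $Q$ from a class $\mathcal Q$, and the decoder holds a function $f$ from a class $\mathcal F$. They share a random variable $W$, independent of the inputs, which contains all prior samples and all coins. Given $W$, they run a deterministic protocol with a prefix-free binary transcript $\Pi$. The decoder outputs an arbitrary function $\hat I$ of $(\Pi,W,f)$.

The protocol *uses $R$ bits* if $\mathbb E|\Pi|\le R$ for all inputs. Its *error* is
$$\sup_{Q\in\mathcal Q,\;f\in\mathcal F}\big(\mathbb E(\hat I-Qf)^2\big)^{1/2}.$$
Let $\mathcal E^{\leftrightarrow}(R)$ be the infimum of the error over protocols that use $R$ bits. Let $\mathcal E^{\to}(R)\ge\mathcal E^{\leftrightarrow}(R)$ be the infimum when only the encoder transmits. Recall that, for fixed $W$, the input pairs that produce a given transcript form a product set.

Samples are conveyed by the following result.

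**Lemma 1** ([3]). *Let the parties share an infinite i.i.d. sequence from $P$. An encoder that knows $Q$ can select an element with law exactly $Q$ and send its index with at most $D(Q\|P)+2\log(D(Q\|P)+1)+O(1)$ bits on average. The prefix-free code for the index does not depend on $Q$.*

## III. Multilevel Hierarchical Sampling

Let $\mathcal C_0=\{\mathcal X\},\mathcal C_1,\dots,\mathcal C_L$ be partitions of $\mathcal X$, each refining the previous one. Let $P$ be a prior with full support, and write $P_\ell,Q_\ell$ for the induced laws on $\mathcal C_\ell$. Fix budgets $\kappa_1,\dots,\kappa_L\ge2$ and numbers $\omega_0\ge\dots\ge\omega_L=0$ with $\omega_0>0$. In this section,

- $\mathcal Q$ consists of the targets whose conditional divergences satisfy $D(Q_\ell\|P_\ell)-D(Q_{\ell-1}\|P_{\ell-1})\le\kappa_\ell$ for all $\ell$;
- $\mathcal F$ consists of the functions with $|f(x)-f(y)|\le\omega_\ell$ whenever $x,y$ share a block of $\mathcal C_\ell$.

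Put $D_\ell=\kappa_1+\dots+\kappa_\ell$, with $D_0=0$, and
$$\Psi(R)=\sum_{\ell=1}^L(\omega_{\ell-1}-\omega_\ell)\sqrt{\min\{1,D_\ell/R\}}.$$

### A. Sampling Methodology

The scheme is multilevel Monte Carlo [4], [5], with divergence as the cost of a sample. It has a parameter $n\ge1$. Let $S=\sqrt n\,\Psi(n)$ and $J=\lfloor\log_4n\rfloor$.

*1) Choice of levels:* For $0\le j\le J$, let $a_j$ be the last level with $D_{a_j}\le4^j$, so that $a_0=0$. Fix a representative point in every block. Let $f_\ell(x)$ be the value of $f$ at the representative of the level-$\ell$ block of $x$.

*2) Sampling:* For $0\le j<J$, the encoder uses Lemma 1 to convey
$$K_j=\lceil n2^{-j}\omega_{a_j}/S\rceil$$
independent blocks with law $Q_{a_{j+1}}$. The decoder averages $f_{a_{j+1}}-f_{a_j}$ over these blocks. (If $K_j=0$, this difference vanishes.) It outputs the sum of these averages and the constant $f_0$.

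### B. On the Estimation Error

**Theorem 1.** *There is a universal constant $C$ such that the following holds for every integer $R\ge1$.*

*(a) For every prior, $\mathcal E^{\to}(R)\le C\,\Psi(R)$.*

*(b) Suppose that every level-1 block has prior mass at most $2^{-\kappa_1-15}/R$. Suppose also that, for $\ell\ge2$, every level-$\ell$ block has conditional prior mass at most $2^{-\kappa_\ell}$ within its parent. Then $\mathcal E^{\leftrightarrow}(R)\ge\Psi(R)/C$.*

Some condition of this kind is needed in (b): with few blocks, the encoder could simply describe their masses. The constant does not depend on the number of levels.

We compare with [1] in two cases. For $L=1$, the function is constant on blocks, and the block sampling of [1, Cor. 2] is order-optimal under (b). For $L=2$ and $R\ge D_2$, the optimal error under (b) is of order
$$\big(\omega_0\sqrt{D_1}+\omega_1\sqrt{D_2}\big)/\sqrt R,$$
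whereas refining every sample gives $\omega_0\sqrt{D_2/R}$.

With more levels the saving is polynomial. Let $\omega_\ell=2^{-\ell}$ for $\ell<L$ and $\kappa_\ell=2^{1+p\ell}$, with $p>0$ fixed and $L$ large. Averaging $K$ samples, all refined to level $\ell$, guarantees an error of order $K^{-1/2}+2^{-\ell}$ for about $KD_\ell$ bits. Accuracy $\varepsilon$ then takes $\varepsilon^{-2-p}$ bits. Theorem 1 gives the orders
$$\varepsilon^{-2}\quad(p<2),\qquad\varepsilon^{-2}\log^2(1/\varepsilon)\quad(p=2),\qquad\varepsilon^{-p}\quad(p>2),$$
and under (b) none of them can be improved.

**Remark 1.** Propositions 1 and 2 of [1] state the fluctuation term with a factor $1/K$. Our comparison uses $1/\sqrt K$, which the case $Q=P$ shows to be the correct order.

### C. The Underlying Converse

Theorem 1(b) and the main result both rest on the following problem. A *weighted forest* consists of $s$ finite rooted trees. Each internal node $u$ has $2^{h_u}$ children, for an integer $h_u\ge1$, and a weight $\Delta_u\ge0$. The *$k$-size* of the forest is the minimum over root-to-leaf paths of
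$$\sum_{u\text{ internal on the path}}\Delta_u\,\phi_k(h_u).$$

The decoder holds a label in $[-\Delta_u,\Delta_u]$ for every child of every $u$. For a leaf $x$, let $F(x)$ be the sum of the labels on the path to $x$. The encoder holds one leaf $x_j$ of each tree. The decoder must estimate $\frac1s\sum_jF(x_j)$.

**Proposition 1.** *Let $k\ge100$ and $s\ge256k$, and let the $k$-size be at least $G$. Every interactive protocol for this problem that uses $k/100$ bits has error at least $G/(16\sqrt k)$.*

The proof correlates the decoder's labels at $u$ with the encoder's choice at $u$, with strength about $\sqrt{h_u/k}$. At this strength, a transmitted bit yields $O(1/k)$ evidence of the correlation, at whichever node it is spent. The resulting shifts of the mean add up along each path.

## IV. Arbitrary Metric Spaces

We now drop the given hierarchy. Let $(\mathcal X,d)$ be a finite metric space with at least two points. Let $\mathcal Q$ contain all distributions and $\mathcal F$ all 1-Lipschitz functions. Write $B(x,r)$ for closed balls, and $\mathcal N(r)$ for the least number of balls of radius $r$ that cover $\mathcal X$. For an integer $n\ge1$, define
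$$\Gamma_n=\min_P\max_x\int_0^\infty\sqrt{\min\Big\{n,\ \log^+\frac1{n\,P(B(x,r))}\Big\}}\;dr,$$
$$\lambda_n=\min\Big\{\tau>0:\ \sum_{j\ge0}\big(\mathcal N(2^j\tau)-1\big)\le n\Big\},$$
where $P$ ranges over all distributions on $\mathcal X$.

**Theorem 2.** *There is a universal constant $C$ such that, for every such space and every integer $n\ge C$,*
$$\mathcal E^{\to}(Cn)\le C\,\frac{\Gamma_n+\lambda_n}{\sqrt n}\qquad\text{and}\qquad\mathcal E^{\leftrightarrow}(n/C)\ge\frac1C\,\frac{\Gamma_n+\lambda_n}{\sqrt n}.$$
*The upper bound needs only private randomness at the encoder.*

Without the cap at $n$ and the factor $n$ in the logarithm, $\Gamma_n$ is the Fernique–Talagrand functional $\gamma_2$ [15]. Both truncations have an operational meaning. Regions of prior mass above $1/n$ are few enough to be reported in a histogram, and $\lambda_n$ accounts for the precision of that histogram. Details whose description takes more than $n$ bits are not sent, and they contribute bias.

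Taking $n=\lceil CR\rceil$ gives a first consequence.

**Corollary 1.** *In the setting of Theorem 2, $\mathcal E^{\to}(C'R)\le C'\,\mathcal E^{\leftrightarrow}(R)$ for all $R\ge1$, with $C'$ universal.*

Thus the polynomial gains from interaction found in [10] do not occur for Lipschitz functions on any finite metric space.

As an example, take a sufficiently fine grid in $[0,1]^p$, with $p$ fixed. Here $\lambda_n\asymp n^{-1/p}$, and the uniform prior gives $\Gamma_n=O(n^{-1/p})$. The error is therefore of order $R^{-1/2-1/p}$. This is Bakhvalov's quadrature rate [6], with bits in place of function values.

In general, the order of the metric entropy does not determine the error. Let $\mathcal T_L=\prod_{\ell=1}^L[2^{4^\ell}]$, where two points are at distance $2^{-\ell}$ if they first differ in coordinate $\ell$. Let $\mathcal S_L$ be a star with $2^{4^\ell}$ points at distance $2^{-\ell}$ from the center for each $\ell\in[L]$, with distances measured through the center. Both spaces satisfy $\log\mathcal N(r)\asymp r^{-2}$ for $2^{-L}\le r\le1/4$.

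**Corollary 2.** *For a universal $R_0$ and $R_0\le R\le4^L$, the optimal error, with or without interaction, is of order $R^{-1/2}\log R$ on $\mathcal T_L$ and of order $R^{-1/2}$ on $\mathcal S_L$.*

## V. Multi-Terminal Setting

As in [1], let the encoder observe an unlimited i.i.d. sequence of tuples $(Y_1,\dots,Y_N)$ with a known law, and let decoder $i$ observe the components $Y_i$. Each decoder holds its own function. Every broadcast, unicast or feedback bit is counted once. The error is the largest of the decoders' errors.

**Corollary 3.** *For every $N$ and every joint prior, Theorem 2 and Theorem 1(b) hold under their stated assumptions, with the same constants. Theorem 1(a) also holds if $P$ is known to all terminals and there is a nonconstant common variable $g_1(Y_1)=\dots=g_N(Y_N)$.*

*Proof.* For the lower bounds, give all decoders the same function, merge them into one party, and make all samples public. The message of Theorem 2 depends neither on the functions nor on the samples, so it can be broadcast. Finally, an i.i.d. sequence of nonconstant common variables yields unlimited common fair bits, and hence a common i.i.d. sequence from $P$. The message of Section III-A can then be broadcast as well. ∎

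## VI. Conclusion

We determined, up to universal constants, the worst-case root-mean-square error of remote estimation for Lipschitz functions on every finite metric space. We did the same for divergence-constrained targets on hierarchies with small blocks. In both cases a one-way multilevel scheme is order-optimal among all interactive protocols. We have not optimized the constants or considered computational cost. It remains open to find the trade-off on a general metric space when the target is also confined to a divergence ball around a fixed prior.

## Appendix A: Proof of Proposition 1

In this appendix, information is measured in nats. The reduction to testing for correlation and the tensorization follow Hadar et al. [12] and Liu, Cuff and Verdú [13]. The pairing of children is Paninski's construction [16]. The estimate specific to our problem is the factor $1/\ln m$ in the next lemma.

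**Lemma 2.** *Let $m\ge2$ be a power of two. Let $V=(i,b)\in[m/2]\times\{\pm1\}$, $Z\in\{\pm1\}^{m/2}$ and $\xi=bZ_i$. Let $P^0$ be the uniform law of $(V,Z)$, and let $P^1$ have density $1+\theta\xi$ with respect to $P^0$, where $0\le\theta\le1/2$. Let a discrete variable $T$ be generated by a channel of the form $p(t|v,z)=A_t(v)B_t(z)$. Then, under $P^1$,*
$$I(V;Z)-I(V;Z|T)\le\frac{36\,\theta^2}{\ln m}\big[I(T;V|Z)+I(T;Z|V)\big].$$

*Proof.* Apply the channel under both laws. Let $D_X$ denote the divergence of the $P^1$-law of $X$ from its $P^0$-law. Both $V$ and $Z$ are uniform under $P^1$, so $D_{VZT}=I(V;Z)$. Under $P^0$ they are independent given $T$, which gives
$$I(V;Z|T)=D_{VZT}+D_T-D_{VT}-D_{ZT}.$$
Put $s_1=\mathbb E^0[\xi|T,V]$ and $s_2=\mathbb E^0[\xi|T,Z]$. The likelihood ratios of $(V,T)$ and $(Z,T)$ are $1+\theta s_1$ and $1+\theta s_2$. Bounding divergence by $\chi^2$-divergence,
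$$I(V;Z)-I(V;Z|T)\le D_{VT}+D_{ZT}\le\theta^2\,\mathbb E^0[s_1^2+s_2^2].\tag{1}$$

Fix a value of $T$. Let $\alpha,\beta$ be the conditional $P^0$-laws of $V,Z$, and let $D_\alpha,D_\beta$ be their divergences from the uniform laws. The variational formula for divergence gives, for any $g$,
$$\mathbb E_\alpha g\le D_\alpha+\mathbb E_{\rm unif}[e^g-1].\tag{2}$$

*First term.* Let $\bar z=\mathbb E_\beta Z$, so that $s_1^2=\bar z_i^2$. Pinsker's inequality and superadditivity give $\|\bar z\|_2^2\le2D_\beta$. Apply (2) with $g=\bar z_i^2\ln m$, and use $m^x-1\le mx$ on $[0,1]$. This yields
$$\ln m\cdot\mathbb E_\alpha s_1^2\le D_\alpha+4D_\beta.\tag{3}$$

*Second term.* Let $a_i=\alpha(i,1)-\alpha(i,-1)$, $\Sigma=\mathbb E_\beta ZZ^\top$ and $c=\Sigma a$. Then $s_2=\langle a,Z\rangle$, $\|c\|_\infty\le1$, and $q:=\mathbb E_\beta s_2^2=\langle a,c\rangle\le1$.

For a unit vector $w$, the sub-Gaussian bound gives $\mathbb E_{\rm unif}\,e^{\langle w,Z\rangle^2/4}\le\sqrt2$. By the variational formula, $\|\Sigma\|\le4D_\beta+2\ln2$. Hence $\|c\|_2^2\le(4D_\beta+2\ln2)\,q$.

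Apply (2) with $g=bc_i\ln m$, and use $\cosh(xy)-1\le x^2(\cosh y-1)$ for $|x|\le1$. We obtain
$$q\ln m\le D_\alpha+(1-1/m)^2\|c\|_2^2.$$
For powers of two, $(1-1/m)^2\le\min\{1,\frac12\ln m\}$. Together with $q\le1$, this gives
$$(1-\ln2)\,q\ln m\le D_\alpha+4D_\beta.\tag{4}$$

By (3) and (4), $\mathbb E_\alpha s_1^2+\mathbb E_\beta s_2^2\le18(D_\alpha+D_\beta)/\ln m$. Averaging over $T$, and marking the law by a superscript,
$$\mathbb E^0D_\alpha=I^0(T;V)\le I^0(T;V|Z)\le2I^1(T;V|Z).$$
The last step uses concavity of mutual information in the input law: given $Z$, the $P^1$-law of $V$ is an equal mixture of the uniform law and another law. In the same way, $\mathbb E^0D_\beta\le2I^1(T;Z|V)$. Substituting in (1) proves the lemma. ∎

*Proof of Proposition 1.* Assume $G>0$. Lowering weights only restricts the decoder's inputs. Working down from the roots, lower them so that $\sum_u\Delta_u\phi_k(h_u)=G$ on every path. Then $\sum_u\Delta_u\le G$ on every path as well.

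*Two hypotheses.* For each internal node $u$, take an independent pair $(V_u,Z_u)$ as in Lemma 2, with
$$m_u=2^{h_u},\qquad\theta_u=\phi_k(h_u)/(2\sqrt k).$$
Let $P^0$ and $P^1$ now denote the product laws. Index the children of $u$ by pairs $(i,b)$, and give child $(i,b)$ the label $\Delta_ubZ_{u,i}$. The encoder finds its leaves by following the choices $V_u$ from the roots.

Given all $V_u$, the quantity to be estimated has mean $0$ under $P^0$ and mean $G/(2\sqrt k)$ under $P^1$. Its variance is at most $G^2/s$ in both cases.

Suppose that the error is below $G/(16\sqrt k)$. Under each hypothesis, the estimate is then within root-mean-square distance $G/(8\sqrt k)$ of the corresponding mean. Comparing it with $G/(4\sqrt k)$ gives a test that errs with probability at most $1/4$ under each hypothesis. Append the result of the test to $\Pi$, so that $\mathbb E|\Pi|\le k/50$. By Pinsker's inequality,
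$$D(P^1_{\Pi W}\|P^0_{\Pi W})\ge1/2.\tag{5}$$

*Tensorization.* Fix $W$, and let $V,Z$ collect all coordinates. Informations below are under $P^1$. Since $P^0_{VZ|\Pi}$ is a product law, the chain rule for divergence gives
$$D(P^1_\Pi\|P^0_\Pi)\le I(V;Z)-I(V;Z|\Pi).$$
Order the nodes and put $T_u=(\Pi,V_{<u},Z_{>u})$. By the chain rule, $I(V;Z|\Pi)\ge\sum_uI(V_u;Z_u|T_u)$. Thus
$$D(P^1_\Pi\|P^0_\Pi)\le\sum_u\big[I(V_u;Z_u)-I(V_u;Z_u|T_u)\big].$$

Given $(V_{\le u},Z_{\ge u})$, the remaining inputs $V_{>u}$ and $Z_{<u}$ are independent, and their laws do not depend on $(V_u,Z_u)$. Transcripts correspond to product sets. Hence the channel from $(V_u,Z_u)$ to $T_u$ has the form required in Lemma 2. Independence across nodes also gives
$$I(T_u;V_u|Z_u)=I(\Pi;V_u|V_{<u},Z_{\ge u})\le I(\Pi;V_u|V_{<u},Z).$$
The right-hand sides sum to $I(\Pi;V|Z)\le H(\Pi)$. Symmetrically, $\sum_uI(T_u;Z_u|V_u)\le H(\Pi)$.

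Since $\theta_u^2/\ln m_u\le1/(4k\ln2)$, Lemma 2 yields
$$D(P^1_\Pi\|P^0_\Pi)\le\frac{18\,H(\Pi)}{k\ln2}\le\frac{18\,\mathbb E^1|\Pi|}k.$$
The average over $W$ is at most $18/50$, which contradicts (5). ∎

## Appendix B: Proof of Theorem 1

*(a)* We have $\omega_{a_j}=\sum_{\ell:D_\ell>4^j}(\omega_{\ell-1}-\omega_\ell)$. Exchanging the order of summation,
$$\sum_{j=0}^J2^j\omega_{a_j}\le2\sum_\ell(\omega_{\ell-1}-\omega_\ell)\,\phi_n(D_\ell)=2S.\tag{6}$$
Since $|f_{a_{j+1}}-f_{a_j}|\le\omega_{a_j}$, the variance is at most $\sum_{j:K_j>0}\omega_{a_j}^2/K_j\le2S^2/n$. The bias is at most $\omega_{a_J}\le2^{1-J}S\le4S/\sqrt n$. So the error is at most $5\Psi(n)$.

By Lemma 1 and (6), the expected length is $\sum_{j<J}K_j\,O(4^j)\le C_0n$ for a universal $C_0\ge1$. It is zero if $n=1$. Choose $n=\max\{1,R/C_0\}$, for which $\Psi(n)\le\sqrt{C_0}\,\Psi(R)$.

*(b)* Let $k=100R$, $s=2^{15}R$ and $b_\ell=\lfloor\kappa_\ell\rfloor-1\ge\kappa_\ell/3$.

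*Targets.* A distribution whose atoms have mass at most $1/(2m)$ can be split into $m$ groups of mass at least $1/(2m)$ each, by filling the groups in turn. Split the level-1 blocks in this way into groups indexed by $[s]\times[2^{b_1}]$. For $\ell\ge2$, split the children of each level-$(\ell-1)$ block into groups indexed by $[2^{b_\ell}]$. Every point thereby receives a word $(j,w_1,\dots,w_L)$.

Given one word for each $j\in[s]$, define $Q$ as follows. Draw $j$ uniformly and descend the hierarchy. At each level, use the transition of $P$ conditioned on the group prescribed by the $j$th word. Within the last block, follow $P$. Each transition probability at level $\ell$ is at most $2^{b_\ell+1}\le2^{\kappa_\ell}$ times that of $P$, so $Q\in\mathcal Q$.

*Functions.* Let $\ell_0=0$ and $\ell_1=1$, and let $\ell_{i+1}$ be the first level with $D_{\ell_{i+1}}\ge2D_{\ell_i}$. If $\ell_r$ is the last level so obtained, put $\ell_{r+1}=L+1$. For $0\le i\le r$, the nodes of tree $j$ at depth $i$ are the prefixes $(j,w_1,\dots,w_{\ell_i})$. A node at depth $i-1$ has $2^{h_i}$ children, where
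$$h_i\ge(D_{\ell_i}-D_{\ell_{i-1}})/3\ge D_{\ell_i}/6.$$
Give it the weight $\Delta_i=(\omega_{\ell_i-1}-\omega_{\ell_{i+1}-1})/2$.

Let $f(x)$ be the value of $F$ at the leaf determined by the word of $x$. On a level-$\ell$ block, $f$ varies by at most $2\sum_{i:\ell_i>\ell}\Delta_i\le\omega_\ell$, so $f\in\mathcal F$. If the encoder pads its leaves to full words, then $Qf=\frac1s\sum_jF(x_j)$.

For $\ell_i\le\ell<\ell_{i+1}$ we have $D_\ell<2D_{\ell_i}\le12h_i$. The $k$-size is therefore at least
$$\frac1{2\sqrt{12}}\sum_\ell(\omega_{\ell-1}-\omega_\ell)\,\phi_k(D_\ell)\ge\frac{\sqrt R\,\Psi(R)}7.$$
Proposition 1 gives an error of at least $\Psi(R)/1120$. ∎

## Appendix C: The Upper Bound in Theorem 2

Let $\tau=\Gamma_n+\lambda_n$, and let $P$ attain $\Gamma_n$. We build a hierarchy by generic chaining and round its masses at random.

*1) Nets.* For $j\ge0$, let $T_{-j}$ be the centers of a smallest cover of radius $2^j\tau$. Let $J$ be the first index with $|T_{-J}|=1$. Since $\tau\ge\lambda_n$, we have $\sum_{j<J}|T_{-j}|\le2n$.

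Let $L=\lfloor\log_{16}n\rfloor$. For $\ell\in[L]$, let $\rho_\ell(x)$ be the least $r$ with $P(B(x,r))\ge2^{-16^\ell}/n$. Scan the points in increasing order of $\rho_\ell$, and keep $t$ if $B(t,\rho_\ell(t))$ is disjoint from the balls already kept. The resulting set $T_\ell$ satisfies
$$|T_\ell|\le n2^{16^\ell},\qquad d(x,T_\ell)\le2\rho_\ell(x).$$
For $r<\rho_\ell(x)$, the integrand in $\Gamma_n$ is at least $4^\ell$. Hence $\sum_{\ell=1}^L4^\ell\rho_\ell(x)\le\frac43\Gamma_n$, and
$$\sum_{\ell=0}^L4^\ell d(x,T_\ell)\le4\tau.\tag{7}$$

*2) Chains.* Regard $T_{-J},\dots,T_L$ as the levels of a tree, in which the parent of a node is a nearest point of the preceding level. Let $x_L$ be a point of $T_L$ nearest to $x$, let $x_\ell$ be its ancestor at level $\ell$, and put $e_\ell=d(x,x_\ell)$. The triangle inequality gives $e_{\ell-1}\le2e_\ell+d(x,T_{\ell-1})$. With (7), this implies $\sum_{\ell=0}^L4^\ell e_\ell\le8\tau$. Consequently,
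$$\sum_{\ell=1}^L4^\ell d(x_\ell,x_{\ell-1})\le40\tau.\tag{8}$$
Also by (7), $e_L\le4^{1-L}\tau\le16\tau/\sqrt n$.

For a non-root node $v$, let $q_v$ be the $Q$-mass of the points whose chain passes through $v$. Let $\delta_v$ be the distance from $v$ to its parent, and let $\nabla_v=f(v)-f(\text{parent of }v)$. Then $|\nabla_v|\le\delta_v$, and $f(\text{root})+\sum_vq_v\nabla_v$ is within $16\tau/\sqrt n$ of $Qf$.

*3) Rounding.* At level $-j\le0$, put $w_v=2^{-j}/n$. At level $\ell\ge1$, put $w_v=4^\ell\tau/(n\delta_v)$, omitting the nodes with $\delta_v=0$. The encoder rounds each $q_v/w_v$ to an adjacent integer $K_v$, independently and without bias. The decoder outputs
$$f(\text{root})+\sum_vK_vw_v\nabla_v.$$

We have $\operatorname{Var}K_v\le\min\{1/4,\,q_v/w_v\}$. At most $2n$ non-root nodes lie at levels $\le0$, and they satisfy $w_v\delta_v\le2\tau/n$. They contribute variance at most $2\tau^2/n$. By (8), the other nodes contribute at most $\sum_vq_vw_v\delta_v^2\le40\tau^2/n$. The error is thus at most $18\tau/\sqrt n$.

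*4) Coding.* The integers at level $0$ have expected sum at most $n$ and are sent in unary. For a non-root node $v$ at a negative level, with $c_v$ children, the encoder sends
$$K_v-2\sum_{v'\text{ child of }v}K_{v'}$$
in signed unary. This integer has modulus at most $1+2c_v$. All levels $\le0$ together take $O(n)$ bits on average.

For $\ell\ge1$, split $T_\ell$ into $n$ bins of size at most $2^{16^\ell}$. For each $i\in[n]$, the encoder lists the nodes in the $i$th bins of all positive levels, each node $v$ being repeated $K_v$ times. An entry consists of $\ell$ ones, a zero, and $16^\ell$ position bits. A single zero ends the list. By (8), the expected total length is at most
$$n+2\sum_{\ell\ge1}\sum_{v\in T_\ell}16^\ell\,\frac{q_v}{w_v}=n+\frac{2n}\tau\sum_{\ell\ge1}\sum_{v\in T_\ell}4^\ell q_v\delta_v\le81n.\qquad∎$$

## Appendix D: The Lower Bound in Theorem 2

We bound the error by each of the two terms separately.

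### 1) The term $\lambda_n$

Let $\tau=\lambda_n/2$. Enumerate $\mathcal X$ as $x_0,x_1,\dots$, always choosing a point farthest from the earlier ones. Let $e_j=d(x_j,\{x_0,\dots,x_{j-1}\})$. These distances are nonincreasing, and $\mathcal N(r)-1\le|\{j\ge1:e_j>r\}|$.

Let $k_j$ be the number of integers $k\ge0$ with $2^k\tau<e_j$. Since $\tau<\lambda_n$, we have $\sum_jk_j>n$. Choose $m$ minimal with $k_1+\dots+k_m\ge n$. Then $k_m\ge1$ and $m\le n$. For $j\in[m]$, define
$$g_j(x)=2^{-k_j/2}\max\{2^{k_j-2}\tau-d(x,x_j),\,0\}.$$
The centers with $k_j=k$ are more than $2^{k-1}\tau$ apart. Any combination of their bumps with coefficients in $[-1,1]$ is therefore $2^{-k/2}$-Lipschitz. Since $\sum_{k\ge1}2^{-k/2}<3$, the function $f=\sum_jt_jg_j$ is 1-Lipschitz for all $t\in[-\frac13,\frac13]^m$.

Draw $t$ uniformly from this cube. Independently, draw $(Q(x_1),\dots,Q(x_m))$ uniformly from $[0,1/m]^m$, and put the remaining mass on $x_0$. Then $Qf=\langle t,U\rangle$ with $U_j=Qg_j$. We have $g_j(x_i)=0$ for $i<j$, and $g_j(x_j)=2^{k_j/2}\tau/4$. So $U$ is a triangular image of a cube, and it is uniform on a set of volume at least $2^{n/2}(\tau/4m)^m$.

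Given $(\Pi,W)$, the vectors $U$ and $t$ are independent. Let $\Sigma_U,\Sigma_t$ be their conditional covariance matrices. The conditional mean-square error is at least
$$\operatorname{tr}(\Sigma_U\Sigma_t)\ge m(\det\Sigma_U\det\Sigma_t)^{1/m}.$$
Let $h$ denote differential entropy in nats. A protocol that uses $n/2$ bits satisfies $h(U,t|\Pi,W)\ge h(U)+h(t)-\frac n2\ln2$. By the Gaussian entropy bound and Jensen's inequality, its mean-square error is at least
$$\frac m{(2\pi e)^2}\exp\Big(\frac2m\,h(U,t|\Pi,W)\Big)\ge\frac m{(2\pi e)^2}\Big(\frac\tau{6m}\Big)^2.$$
Since $m\le n$, we obtain $\mathcal E^{\leftrightarrow}(n/2)\ge\lambda_n/(206\sqrt n)$.

### 2) One tree inside a set

We use the following result of Mendel and Naor.

**Lemma 3** ([14, Thm. 1.1], with exponent $1/2$). *There is a universal $M$ with the following property. For every finite metric space $(A,d)$ and distribution $\mu$ on $A$, there are a subset $A'$, an ultrametric $d'$ on $A'$ with $d\le d'\le Md$, and a distribution $\nu$ on $A'$ such that $\nu(B(z,r))\le\mu(B(z,Mr))^{1/2}$ for all $z\in A$ and $r\ge0$.*

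**Lemma 4.** *Suppose that $\int_0^\infty\phi_n\big(\log\frac1{\mu(B(z,r))}\big)\,dr\ge G>0$ for all $z\in A$. Then there is a weighted tree of $n$-size at least $G/(48M^2)$ whose leaves are distinct points of $A$. For all admissible labels, $F$ is 1-Lipschitz on the leaves and $|F|\le\operatorname{diam}(A)/4$.*

*Proof.* Apply Lemma 3 and discard the points of $\nu$-mass zero. Let $r_0$ be the $d'$-diameter of $A'$, and let $r_j=2^{-j}r_0$. The closed $d'$-balls of radii $r_0,r_1,\dots$ form nested partitions, and hence a tree, which we stop once all balls are singletons.

Along the path to $z\in A'$, let $2^{-t_j}$ be the conditional $\nu$-mass of the node at depth $j+1$ within its parent. Write $B'$ for $d'$-balls. Lemma 3 and the subadditivity of $\phi_n$ give
$$\frac G{\sqrt2M}\le\int_0^\infty\phi_n\Big(\log\frac1{\nu(B'(z,r))}\Big)dr\le\sum_j(r_j-r_{j+1})\sum_{i\le j}\phi_n(t_i)=\sum_jr_j\phi_n(t_j).$$

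Every internal node has, for some integer $h\ge0$, at least $2^h$ children of conditional mass in $(4^{-h-1},4^{-h}]$. Otherwise the total conditional mass would be at most $\sum_h(2^h-1)4^{-h}<1$. Keep exactly $2^h$ such children at each node. On every remaining path $t_j<2h_j+2$, so $\phi_n(t_j)\le\sqrt2(\phi_n(h_j)+1)$. Therefore
$$\sum_jr_j\phi_n(h_j)\ge\frac G{2M}-2r_0.$$

If $r_0\le G/(6M)$, give the nodes at depth $j$ the weight $r_j/(8M)$, and then contract the nodes with one child. If $r_0>G/(6M)$, use instead a root of weight $r_0/(8M)$ with two leaves at $d'$-distance $r_0$. In both cases the $n$-size is at least $G/(48M^2)$.

Two leaves that split at original depth $j$ are at $d$-distance more than $r_j/(2M)$. Their $F$-values differ by at most $2\sum_{i\ge j}r_i/(8M)=r_j/(2M)$. Finally, $|F|\le r_0/(4M)\le\operatorname{diam}(A)/4$. ∎

### 3) The term $\Gamma_n$

Proposition 1 needs a number of trees proportional to the bit budget. The factor $n$ inside the logarithm of $\Gamma_n$ provides them.

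**Lemma 5.** *If $\Gamma_n>0$, there is a weighted forest with at least $n/4-2$ trees and $n$-size at least $\Gamma_n/(96M^2)$. Its leaves are distinct points of $\mathcal X$, and $F$ is 1-Lipschitz on the set of all leaves for all admissible labels.*

*Proof.* For a distribution $\mu$, put
$$\psi(x,r)=\phi_n\Big(\log^+\frac1{n\mu(B(x,r))}\Big),\qquad\Phi_\mu(x)=\int_0^\infty\psi(x,r)\,dr.$$
The function $\Phi_\mu(x)$ is continuous in $\mu$. Apply Kakutani's theorem to the map that sends $\mu$ to the set of distributions supported on the maximizers of $\Phi_\mu$. (A similar argument appears in [14, Sec. 3].) A fixed point $\mu$ satisfies $\Phi_\mu\ge\Gamma_n$ on its support. From now on, we work inside this support.

Let $\rho(x)$ be the least $r$ with $\mu(B(x,r))\ge1/n$. Then $\rho$ is 1-Lipschitz, and $\psi(x,r)=0$ for $r\ge\rho(x)$. In particular, $\rho>0$. Call $x$ *light* if
$$\rho(x)\,\psi(x,\rho(x)/8)\ge\Gamma_n/4,$$
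and *heavy* otherwise.

For $\delta\in(0,1)$, form a *$\delta$-net* of a set by repeatedly choosing a remaining point $y$ with the largest $\rho(y)$ and removing $B(y,\delta\rho(y))$. These balls cover the set, and each has mass below $1/n$. Distinct centers satisfy
$$d(y,y')>\delta\max\{\rho(y),\rho(y')\}.\tag{9}$$

*Case 1: the light points have mass at least $1/2$.* Take a $\frac18$-net of them, and let $p_y=\mu(B(y,\rho(y)/8))$. Assign $y$ to class $h\ge0$ if $np_y\in(4^{-h-1},4^{-h}]$. Lightness then gives
$$\rho(y)\ge\frac{\Gamma_n}{4\phi_n(2h+2)}\ge\frac{\Gamma_n}{6\phi_n(h+1)}.$$

Split class $h$ into groups of $2^{h+1}$ points, discarding at most one incomplete group. The $p_y$ of one group sum to at most $2^{1-h}/n$, so the discarded points account for at most $4/n$. Since $\sum_yp_y\ge1/2$, at least $n/4-2$ complete groups remain.

Make each group the leaves of a tree of depth one, with weight $\Gamma_n/(96\phi_n(h+1))$. The $n$-size is $\Gamma_n/96$. We have $|F(y)|\le\rho(y)/16$, so $F$ is 1-Lipschitz by (9).

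*Case 2: the heavy points have mass at least $1/2$.* A $\frac12$-net of them has at least $n/2$ points. For each net point $y$, let $A_y=B(y,\rho(y)/8)$ and $\mu_y=\mu(\cdot\,|A_y)$. For $z\in A_y$ we have $\mu(B(z,r))\ge\mu_y(B(z,r))\,\mu(A_y)$. By subadditivity,
$$\psi(z,r)\le\phi_n\Big(\log\frac1{\mu_y(B(z,r))}\Big)+\psi(y,\rho(y)/8).$$
Integrate over $r<\rho(z)$, and note that $\rho(z)\le\frac98\rho(y)$. Since $y$ is heavy,
$$\int_0^\infty\phi_n\Big(\log\frac1{\mu_y(B(z,r))}\Big)dr\ge\Gamma_n-\frac9{32}\Gamma_n\ge\frac{\Gamma_n}2.$$

Lemma 4 gives a tree in each $A_y$, of $n$-size at least $\Gamma_n/(96M^2)$, on which $F$ is 1-Lipschitz and $|F|\le\rho(y)/16$. By (9), distinct sets $A_y,A_{y'}$ are more than $\frac14\max\{\rho(y),\rho(y')\}$ apart. Hence $F$ is also 1-Lipschitz across trees. ∎

To finish, assume $\Gamma_n>0$ and take the forest of Lemma 5. The decoder extends $F$ to the 1-Lipschitz function
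$$f(x)=\min_{z\text{ leaf}}\big(F(z)+d(x,z)\big),$$
and the encoder takes $Q$ uniform on its leaves. A protocol for $\mathcal X$ thus solves the forest problem.

Let $n\ge204800$ and $k=n/2048$. Then $k\ge100$ and $n/4-2\ge256k$. The $k$-size is at least $\sqrt{k/n}\;\Gamma_n/(96M^2)$. Proposition 1 gives
$$\mathcal E^{\leftrightarrow}(n/204800)\ge\frac{\Gamma_n}{1536\,M^2\sqrt n}.$$
Together with part 1), this proves the lower bound in Theorem 2. ∎

## Appendix E: Proof of Corollary 2

Both spaces have diameter at most $1$, so $\lambda_n\le1$. By Theorem 2, it suffices to estimate $\Gamma_n$ for large $n=O(4^L)$.

On $\mathcal T_L$, given any prior, repeatedly pass to a child of least mass. This leads to a point whose balls are no heavier than under the uniform prior, so the uniform prior is optimal. Under it, scale $\ell$ contributes an amount of order
$$2^{-\ell}\phi_n\big(\max\{4+4^2+\dots+4^\ell-\log n,\,0\}\big).$$
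This is $O(1)$ for every $\ell$, and it is of order one when $2\log n\le4^\ell\le\min\{n,4^L\}$. The scales with $4^\ell>n$ contribute $O(1)$ in total. Hence $\Gamma_n\asymp\log n$.

On $\mathcal S_L$, give mass $2^{-\ell-1-4^\ell}$ to each point at radius $2^{-\ell}$, and give the rest, which is at least $1/2$, to the center. This shows that
$$\Gamma_n\le\max_\ell2^{-\ell}\sqrt{4^\ell+\ell+1}\le2.$$
Conversely, choose $\ell\le L$ with $4^\ell\asymp n$. Under any prior, some point at radius $2^{-\ell}$ has mass at most $2^{-4^\ell}$. Its integral is at least $2^{-\ell}\phi_n(4^\ell-\log n)$, which is of order one. Hence $\Gamma_n\asymp1$. ∎

## References

[1] M. Egger, R. Bitar, A. Wachter-Zeh, N. Weinberger, and D. Gündüz, "Multi-terminal remote generation and estimation over a broadcast channel with correlated priors," arXiv preprint, May 2025.

[2] M. Havasi, R. Peharz, and J. M. Hernández-Lobato, "Minimal random code learning: Getting bits back from compressed model parameters," in *Proc. ICLR*, 2019.

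[3] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, "The communication complexity of correlation," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[4] S. Heinrich, "Monte Carlo complexity of global solution of integral equations," *J. Complexity*, vol. 14, 1998.

[5] M. B. Giles, "Multilevel Monte Carlo path simulation," *Oper. Res.*, vol. 56, 2008.

[6] N. S. Bakhvalov, "On the approximate calculation of multiple integrals," 1959; English translation in *J. Complexity*, vol. 31, 2015.

[7] J. Creutzig, S. Dereich, T. Müller-Gronbach, and K. Ritter, "Infinite-dimensional quadrature and approximation of distributions," *Found. Comput. Math.*, vol. 9, 2009.

[8] A. Andoni, J. Błasiok, and A. Filtser, "Communication complexity of inner product in symmetric normed spaces," arXiv:2211.13473, 2022.

[9] A. Chakrabarti and O. Regev, "An optimal lower bound on the communication complexity of Gap-Hamming-Distance," *SIAM J. Comput.*, vol. 41, 2012.

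[10] P. Gopalan, R. Meka, P. Raghavendra, M. Singhal, and A. Wigderson, "The communication complexity of distributed estimation," arXiv:2511.21015, 2025.

[11] P. Sawettamalya and H. Yu, "Gap-majority lemmas in communication complexity," arXiv:2607.07396, 2026.

[12] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," in *Proc. STOC*, 2019.

[13] J. Liu, P. Cuff, and S. Verdú, "Secret key generation with limited interaction," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[14] M. Mendel and A. Naor, "Ultrametric skeletons," *Proc. Natl. Acad. Sci. USA*, vol. 110, 2013; arXiv:1112.3416.

[15] M. Talagrand, "Regularity of Gaussian processes," *Acta Math.*, vol. 159, 1987.

[16] L. Paninski, "A coincidence-based test for uniformity given very sparsely sampled discrete data," *IEEE Trans. Inf. Theory*, vol. 54, 2008.
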